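# Exact constants for identifying the jump points of the derivative in a regression model with dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the jumps of $f'$, called kinks, in the model $\eta_i=f(\xi_i)+\varepsilon_i$. The derivative is Lipschitz between well separated kinks, the design is geometrically mixing with bounded densities, and the noise is independent of the design. For fixed $f$ and any tight noise, we estimate the number of kinks consistently, and their locations and heights at the rates $n^{-2/5}$ and $n^{-1/5}$. For stationary ergodic noise, a continuous design density and a known Lipschitz bound, we obtain three explicit constants. The first gives the smallest identifiable kink. The other two give the largest location and height errors among polynomially many kinks well above that size. The noise enters only through the Fisher information of one error given all the others, and its law need not be known. All three constants are optimal when the design is i.i.d. and the noise has an additive i.i.d. component with Lipschitz score function.

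*Keywords:* Derivative; Jump; Exact constant; Fisher information; Stationary noise; Strong mixing

## 1. Introduction

A jump in the derivative of a regression function marks a change of trend. Such a jump is hard to see, because a small one can be imitated by a smooth bend of the curve. One would like to know how small an identifiable kink can be, and how the answer depends on the noise.

Luan and Xie (2001) considered an unknown number of kinks, a strongly mixing design and noise with summable autocovariances. They proved that wavelet estimators of the number and heights are consistent. Their bound on the location error is at best $n^{-1/18}$.

Later work found the optimal rates for one kink. In Gaussian white noise, Goldenshluger et al. (2006) showed that the location rate is $n^{-2/5}$ when $f'$ is otherwise Lipschitz. Cheng and Raimondo (2008) gave a kernel implementation. Bengs and Holzmann (2019) obtained optimal rates and confidence sets for both location and height. For random design, Wishart and Kulik (2010) treated smoothness of order at least three, with one of the two sequences i.i.d. and the other a long memory linear process. These results do not determine the minimax constants.

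Exact constants are known for supremum norm estimation and testing of smooth functions with independent errors; see Korostelev (1994), Donoho (1994), Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). Rohde (2008) gave a lower bound in terms of the Fisher information of independent errors. To our knowledge, no such constant is known for kinks on a nonparametric background, even with i.i.d. Gaussian errors.

We find three such constants, and we allow dependent noise without moments. For example, suppose that $|f''|\le L$ between a bounded number of separated kinks, that the noise is stationary and ergodic, and that the design density $g$ is continuous. Then the kinks are identified once each height exceeds, by any fixed factor greater than one, the level

$$C_*\,L^{3/5}\left(\frac{\log n}{nJg(t)}\right)^{1/5},\qquad C_*\approx 4.49, \tag{1.1}$$

where $t$ is the location of the kink and $J$ is the information defined in (2.2). Below this level no test is asymptotically better than a coin toss, provided that the design is i.i.d. and the noise has a regular i.i.d. component. Gaussian noise with spectral density bounded away from zero has such a component. We do not treat higher smoothness or long memory designs.

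Several ingredients come from earlier work. The link between exact constants and optimal recovery is due to Donoho (1994). Robust estimation on small bins follows Brown et al. (2008). That a random design can neutralise error dependence was shown by Csörgő and Mielniczuk (1999). Our score correction combines prewhitening (Xiao et al., 2003) with adaptation to the error law (Linton and Xiao, 2007). The lower bounds use a weak signal expansion of mutual information in the spirit of Pinsker et al. (1995). The dependence on the number of kinks has the form familiar from exact support recovery (Butucea et al., 2018).

Section 2 lists the assumptions. Section 3 defines the estimators and states the theorems. Section 4 evaluates the constants. The proofs are in the appendix.

## 2. Preliminaries

We observe

$$\eta_i=f(\xi_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

Put $\Delta=n^{-1/5}\log n$. The function $f$ may change with $n$, while the laws of the design and the noise are fixed.

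**(A1)** $f$ belongs to the following class $\mathcal F_n(L)$, where $L>0$.

- $f$ is continuous on $[0,1]$ and constant outside it.
- There are $q\ge0$ and points $0=t_0<t_1<\dots<t_{q+1}=1$, at least $\Delta$ apart, such that on each $(t_l,t_{l+1})$ the derivative $f'$ is $L$-Lipschitz and bounded by $\log n$.
- The heights $h_l=f'(t_l+)-f'(t_l-)$, $1\le l\le q$, are nonzero.

**(A2)** $\{\xi_i\}$ is strictly stationary and strongly mixing, with coefficients $\alpha_u=O(\rho^u)$ for some $\rho<1$. On $[0,1]$, $\xi_1$ has a density $g$ bounded away from zero and infinity. On $[0,1]^2$, the pairs $(\xi_1,\xi_l)$, $l\ge2$, have uniformly bounded densities.

**(A3)** $\{\varepsilon_i\}$ is independent of $\{\xi_i\}$, and $\sup_n n^{-1}\sum_{i\le n}P(|\varepsilon_i|>R)\to0$ as $R\to\infty$.

Assumptions (A2) and (A3) follow from those of Luan and Xie (2001). The exact constants need one more assumption.

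**(A4)** $\{\varepsilon_i\}_{i\in\mathbb Z}$ is strictly stationary and ergodic, and $g$ is continuous on $[0,1]$.

The last assumption is used only for the lower bounds.

**(A5)** The $\xi_i$ are i.i.d., and $\varepsilon_i=\zeta_i+Z_i$. Here $\{\zeta_i\}$ is stationary and ergodic, possibly zero. The $Z_i$ are i.i.d. and independent of $\{\zeta_i\}$, with a positive density $p$ such that $\varphi=-p'/p$ is Lipschitz.

Normal, logistic and Student densities, including the Cauchy density, are admissible for $p$.

Let $\mathcal S$ consist of the $C^2$ functions $\psi(z)$ of finitely many coordinates of $z=(z_j)_{j\in\mathbb Z}$ that are bounded together with their first two derivatives. Write $\partial_j=\partial/\partial z_j$. Under (A4), define

$$J=\sup_{\psi\in\mathcal S}\{2E\,\partial_0\psi(\varepsilon)-E\,\psi(\varepsilon)^2\}\in(0,\infty]. \tag{2.2}$$

This is the variational form of Fisher information (Huber, 1964), applied to a shift of $\varepsilon_0$ when all other errors are observed.

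Finally, let $\delta_x$ be the Dirac mass at $x$. For $j=0,1$ and $a,\lambda>0$, put

$$D_j(a,\lambda)=\inf\{\|u\|_2^2:\ u\in L^2(\mathbb R),\ u''=a\delta_0^{(j)}+\phi,\ \|\phi\|_\infty\le\lambda\},$$

and $D_j=D_j(1,1)$. Thus $u$ has a kink of size $a$ when $j=0$, and a jump of size $a$ when $j=1$. Rescaling gives

$$D_0(a,\lambda)=D_0a^5\lambda^{-3},\qquad D_1(a,\lambda)=D_1a^{5/2}\lambda^{-1/2}. \tag{2.3}$$

## 3. Main results

Write

$$b=(\log n/n)^{1/5},\qquad \beta=n^{-1/5},\qquad N=\lceil\log\log n\rceil,\qquad m=\lceil n^{3/7}\rceil .$$

Divide $[0,1]$ into equal bins $B_1,\dots,B_m$. Let $B_0=\mathbb R\setminus[0,1]$, which is discarded if it has probability zero. Let $n_k$ be the number of design points in $B_k$, and let $\tilde\theta_k$ solve

$$\sum_{i:\,\xi_i\in B_k}\arctan(\eta_i-\tilde\theta_k)=0 .$$

The residuals are $\hat z_i=\eta_i-\tilde\theta_k$ for $\xi_i\in B_k$, with $\hat z_i=0$ for $i\notin\{1,\dots,n\}$. Whenever a definition in this section fails, for instance because a bin is empty, the estimators are set to zero.

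We fix two lists.

- The *scores* $\psi_1,\psi_2,\dots$ are $\psi_1(z)=\arctan z_0$ and all trigonometric polynomials in finitely many $z_j$ with rational frequencies and coefficients.
- The *kernels* $\Lambda_1,\Lambda_2,\dots\in C_c^\infty(\mathbb R)$ are each even or odd. Every even or odd member of $C_c^\infty(\mathbb R)$ is a $C^2$ limit of listed kernels of the same parity, supported in a common compact set. The kernel $\Lambda_1\ge0$ is even, is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Also $\Lambda_2(x)=x\Lambda_1(x)$.

By repeating entries, we arrange that $\psi_s$ depends only on $z_{-s},\dots,z_s$, that $\Lambda_s$ is supported in $[-s,s]$, and that both are bounded by $Cs$ together with their first two derivatives. Only the first $N$ entries of each list are used.

For a score $\psi$, put $\hat\Psi_i=\psi((\hat z_{i+j})_j)$. Let $\hat V$ be the sample variance of the $\hat\Psi_i$, and $\hat A$ the sample mean of $\partial_0\psi((\hat z_{i+j})_j)$, both taken over $\{i:\xi_i\in[0,1]\}$. A *centre* is a multiple $\tau$ of $b/\log n$ in $[Nb,1-Nb]$. For each triple $(\psi,\Lambda,\tau)$, define

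$$w_k=\frac1b\int_{B_k}\Lambda''\Big(\frac{x-\tau}b\Big)dx,\qquad T=\sum_{k=1}^mw_k\Big(\hat A\tilde\theta_k+\frac1{n_k}\sum_{\xi_i\in B_k}\hat\Psi_i\Big), \tag{3.1}$$

$$\Theta(x)=|\hat A|Lb^2\|\Lambda\|_1+\Big(2x\hat V\log n\sum_{k=1}^m\frac{w_k^2}{n_k}\Big)^{1/2}+\frac{b^2}N. \tag{3.2}$$

*Number.* Flag $\tau$ if $|T|>\Theta(1/5)$ for some $\psi$ and $\Lambda$. Split the ordered flagged centres at every gap longer than $2Nb$. Let $\hat q$ be the number of groups, and $\tilde t_l$ the first centre of the $l$th group.

*A single kink.* Put

$$\tilde T(K,\tau)=\frac1\beta\sum_{k=1}^m\tilde\theta_k\int_{B_k}K\Big(\frac{x-\tau}\beta\Big)dx .$$

Let $\tau_l$ maximise $|\tilde T(\Lambda_1'',\tau)|$ over the multiples of $\beta$ within $2Nb$ of $\tilde t_l$. Let $K_0(x)=\operatorname{sign}(x)(28-18|x|)$ and $K_1(x)=12|x|-18$ for $1\le|x|\le2$, and let both vanish elsewhere. Set

$$\hat h_l=\tilde T(K_1,\tau_l)/\beta,\qquad \hat t_l=\tau_l-\tilde T(K_0,\tau_l)/\hat h_l. \tag{3.3}$$

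*All kinks simultaneously.* Let $\mathcal C_l$ be the set of pairs $(h,t)$ such that

$$\Big|T-\hat Abh\,\Lambda\Big(\frac{t-\tau}b\Big)\Big|\le\Theta\Big(\frac{\log\hat q}{\log n}\Big) \tag{3.4}$$

for all triples with $|\tau-\tilde t_l|\le2Nb$. Let $\check h_l$ and $\check t_l$ be the midpoints of the smallest intervals containing the two projections of $\mathcal C_l$.

The only input to these estimators, apart from the data, is $L$.

**Theorem 3.1.** *Assume (A2) and (A3), and let $f\in\mathcal F_n(L_0)$ for a fixed $L_0>0$. Use any $L\in[L_0,\log n]$ in (3.2), and suppose that $\min_l|h_l|/(Lb)\to\infty$. Then $P(\hat q=q)\to1$. Moreover, for each $l\le q$, which may depend on $n$,*

$$\hat t_l-t_l=O_P(n^{-2/5}/|h_l|),\qquad \hat h_l-h_l=O_P(n^{-1/5}).$$

For a fixed $f$ one can take $L=\log n$, so no knowledge of $f$ is needed. If $\psi_1$ is the only score used, observations with $\xi_i\notin[0,1]$ never enter, and the theorem holds whatever $f$ is outside $[0,1]$. It therefore covers every model of Luan and Xie (2001).

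For $0\le\kappa<1/5$, put $\sigma_n^2(x)=2\log n/(nJg(x))$ and

$$H_n(x)=(2L)^{3/5}\Big\{\frac{(\sqrt{1/5}+\sqrt\kappa)^2\sigma_n^2(x)}{D_0}\Big\}^{1/5},$$

$$R_n(x)=L^{1/5}\Big\{\frac{\kappa\sigma_n^2(x)}{D_1}\Big\}^{2/5},\qquad S_n(x)=L^{3/5}\Big\{\frac{\kappa\sigma_n^2(x)}{D_0}\Big\}^{1/5}.$$

**Theorem 3.2.** *Assume (A1)–(A4) with $L$ fixed. Let $q\le n^{\kappa+o(1)}$ and $\gamma>0$. If $J=\infty$, replace it by any finite positive number.*

*(1) If $|h_l|\ge(1+\gamma)H_n(t_l)$ for all $l$, then*

$$P\big(\hat q=q,\ \max_l|\tilde t_l-t_l|\le Nb\big)\to1 .$$

*(2) If $\kappa>0$ and $\min_l|h_l|/b\to\infty$, then with probability tending to one, $\hat q=q$ and, for all $l$,*

$$|h_l|\,|\check t_l-t_l|\le(1+\gamma)R_n(t_l),\qquad |\check h_l-h_l|\le(1+\gamma)S_n(t_l).$$

**Theorem 3.3.** *Assume (A2)–(A5), so that $J<\infty$, and fix $L>0$ and $0<\gamma<1$. Let $q^*,t_l^*,h_l^*$ be arbitrary estimators, which may use the laws of the design and the noise. Let $\mathcal F_n^-$ consist of those $f\in\mathcal F_n(L)$ with $q\le n^\kappa$ and $|h_l|\ge(1-\gamma)H_n(t_l)$ for all $l$.*

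*(1) If $\kappa=0$, then*

$$\liminf_n\Big\{\sup_{f\in\mathcal F_n^-,\,q=0}P(q^*\ne0)+\sup_{f\in\mathcal F_n^-,\,q=1}P(q^*=0)\Big\}\ge1 .$$

*(2) If $\kappa>0$, then*

$$\inf_{f\in\mathcal F_n^-}P\big(q^*=q,\ \max_l|t_l^*-t_l|\le\Delta/2\big)\to0 .$$

*(3) If $\kappa>0$, then, with infima over those $f\in\mathcal F_n(L)$ that have $q=\lfloor n^\kappa\rfloor$ and all $|h_l|\in[\frac12,2]$,*

$$\inf_fP\big(|h_l||t_l^*-t_l|\le(1-\gamma)R_n(t_l)\text{ for all }l\big)\to0,$$

$$\inf_fP\big(|h_l^*-h_l|\le(1-\gamma)S_n(t_l)\text{ for all }l\big)\to0 .$$

Adding arbitrarily weak independent Gaussian white noise to any ergodic noise gives the form required in (A5). By Jensen's inequality in (2.2), this does not increase $J$. So, for i.i.d. designs and finite $J$, no method that tolerates such a perturbation can improve the constants of Theorem 3.2.

## 4. Numerical values

The values in this section are not used in the proofs. By convexity, the extremal function for $D_0$ is even and that for $D_1$ is odd. On the half line, both solve the control problem of Fuller (1960) with one free initial condition.

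Gao (2018) solved the problem with free initial slope, and his value gives $D_1\approx2^{-3/2}(0.26672)\approx0.0943$. With unit initial slope and free initial value, Fuller's solution has $u''=-1$ until the slope vanishes, at some height $y$. The remaining cost is $0.76402\,y^{5/2}$ (Zhao, 1997). Hence

$$D_0\approx\tfrac1{16}\min_{y\ge0}\big(\tfrac1{20}-\tfrac y3+y^2+0.76402\,y^{5/2}\big)\approx0.001761 .$$

With $d=\log n/(nJg(x))$, we obtain

$$H_n\approx4.49\,(1+\sqrt{5\kappa})^{2/5}L^{3/5}d^{1/5},\qquad R_n\approx3.39\,L^{1/5}(\kappa d)^{2/5},\qquad S_n\approx4.08\,L^{3/5}(\kappa d)^{1/5}.$$

For i.i.d. noise, $J$ is the usual Fisher information for location. For Gaussian noise, $1/J$ is the variance of $\varepsilon_0$ given all other errors.

The simulations of Luan and Xie (2001) use an i.i.d. normal design and Gaussian noise $\varepsilon_i=0.5\varepsilon_{i-1}+\sigma e_i$, so (A2)–(A5) hold. There $1/J=0.8\sigma^2$, whereas the marginal variance is $4\sigma^2/3$ and the long run variance is $4\sigma^2$. The dependence thus makes kinks easier to identify than under white noise of the same variance.

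Our results are asymptotic, and we make no claim about moderate sample sizes.

## Appendix

We first prove the lemmas for the upper bounds, then a duality lemma and two lemmas for the lower bounds. The letter $C$ denotes constants that may change from line to line.

In Lemmas A.1–A.4 we assume (A1) and (A2), and we condition on the noise. By (A3) and Markov's inequality, we may suppose that at least three quarters of $\varepsilon_1,\dots,\varepsilon_n$ lie in $[-R,R]$. The excluded probability is arbitrarily small for large $R$. Constants may depend on $R$.

Let $\theta$ solve $\sum_{i\le n}\arctan(\varepsilon_i-\theta)=0$. Put $z_i=\varepsilon_i-\theta$ for $1\le i\le n$, and $z_i=0$ otherwise. Evaluating the sum at $\pm(R+1)$ shows that $|\theta|<R+1$. Hence

$$A_1:=n^{-1}\sum_{i\le n}(1+z_i^2)^{-1}\ge1/C .$$

We write $X=\tilde O(a_n)$ if $|X|\le a_n(\log n)^C$ outside an event whose probability decays faster than every power of $n$. All such bounds are uniform over bins and triples, and so hold for all of them simultaneously. Put $\ell=\lceil\log^2n\rceil$ and $g_k=P(\xi_1\in B_k)$. By (A2),

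$$P(\xi_i\in B_k,\ \xi_j\in B_{k'})\le Cg_kg_{k'}\qquad(i\ne j). \tag{A.1}$$

**Lemma A.1.** *For $i\le n$, let $X_i$ be a centred function of $\xi_{i-N},\dots,\xi_{i+N}$ with $|X_i|\le\Gamma$. Let $W_j$ be sums of the $X_i$ over blocks of at most $\ell^2$ consecutive indices, separated by gaps of at least $\ell$. Put $v=\sum_j\operatorname{Var}W_j$. Then, for $x>0$ and every $c>0$,*

$$P\Big(\Big|\sum_jW_j\Big|>x+\frac\Gamma n\Big)\le2\exp\Big(-\frac{x^2}{2v+\Gamma\ell^2x}\Big)+O(n^{-c}).$$

*Also, $\sum_iX_i=\tilde O\big((\sum_iEX_i^2)^{1/2}+\Gamma\big)$.*

**Proof.** We use Lemma 5.2 of Rio (2017). It states that, for a bounded real variable $W$ and a σ-field $\mathcal A$, an independent uniform variable can be used to construct a copy $W^*$ of $W$ that is independent of $\mathcal A$ and satisfies $E|W-W^*|\le C\|W\|_\infty\alpha(\mathcal A,\sigma(W))$.

Successive applications give independent copies $W_j^*$ with

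$$P\Big(\sum_j|W_j-W_j^*|>\Gamma/n\Big)\le Cn^2\ell^2\alpha_{\ell-2N}.$$

Bernstein's inequality for the $W_j^*$ proves the first claim. For the second, use blocks of length one in each residue class modulo $\ell+1$. □

Write $\langle c\rangle_k=(ng_k)^{-1}\sum_ic_i1\{\xi_i\in B_k\}$. Since $ng_k\ge n^{4/7}/C$, Lemma A.1 gives, for nonrandom $c_i$ with $|c_i|\le N^C$,

$$\langle c\rangle_k=n^{-1}\sum_ic_i+\tilde O(n^{-2/7}). \tag{A.2}$$

In particular, $n_k/(ng_k)=1+\tilde O(n^{-2/7})$. Let $f_k$ be the value of $f$ at a fixed point of $B_k$, and put $e_k=\tilde\theta_k-f_k-\theta$.

**Lemma A.2.** *For all bins, $e_k=\tilde O(n^{-2/7})$ and*

$$e_k=A_1^{-1}\langle\arctan z\rangle_k+\tilde O(n^{-3/7}).$$

**Proof.** The number $e_k$ is the zero of the decreasing function $F(e)=\langle\arctan(\eta-f_k-\theta-e)\rangle_k$. On $B_k$ we have $|f-f_k|\le m^{-1}\log n$. Taylor's formula and (A.2) give, uniformly for $|e|\le1$,

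$$F(e)=\langle\arctan z\rangle_k-eA_1+\tilde O(n^{-3/7}+e^2+|e|n^{-2/7}).$$

The first term is $\tilde O(n^{-2/7})$, because $\sum_i\arctan z_i=0$. Hence $F$ changes sign between $\pm n^{-2/7}(\log n)^C$ for large $C$. Substituting $e=e_k$ gives the expansion. □

Fix a triple. Put $\Psi_i=\psi((z_{i+j})_j)$ and $\Psi_{ij}=\partial_j\psi((z_{i+j'})_{j'})$. Let $\bar\Psi$ and $V$ be the mean and variance of $\Psi_1,\dots,\Psi_n$, and let $A=n^{-1}\sum_i\Psi_{i0}$. These quantities are nonrandom under our conditioning.

Let $w(x)=w_k/g_k$ on $B_k$ for $k\ge1$, and $w=0$ on $B_0$. Put $\nu=\sum_kw_k^2/g_k$. Then

$$\sum_kw_k=0,\qquad \sum_k|w_k|\le N^C,\qquad \|w\|_\infty+\nu\le N^C/b .$$

Integration by parts gives

$$I(f):=\frac1b\int\Lambda''\Big(\frac{x-\tau}b\Big)f(x)\,dx=b\sum_lh_l\Lambda\Big(\frac{t_l-\tau}b\Big)+\vartheta Lb^2\|\Lambda\|_1,\qquad|\vartheta|\le1. \tag{A.3}$$

**Lemma A.3.** *We have $\hat A=A+\tilde O(n^{-2/7})$, $\hat V=V+\tilde O(n^{-2/7})$ and*

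$$T=\hat AI(f)+U+\tilde O(n^{-3/7}),\qquad U=\frac1n\sum_i(\Psi_i-\bar\Psi)w(\xi_i).$$

**Proof.** Let $k(i)$ be the index of the bin containing $\xi_i$. Then $\hat z_i=z_i-e_{k(i)}+O(m^{-1}\log n)$. The first two claims follow from Lemma A.2 and (A.2). Taylor's formula gives

$$\hat\Psi_i=\Psi_i-\sum_{|j|\le N}\Psi_{ij}e_{k(i+j)}+\tilde O(n^{-3/7}),$$

where terms with $i+j\notin\{1,\dots,n\}$ are omitted.

Average this over $B_k$. By (A.2), the term $j=0$ contributes $-\hat Ae_k+\tilde O(n^{-4/7})$. Also $\langle\hat\Psi-\bar\Psi\rangle_k=\tilde O(n^{-2/7})$, so replacing $n_k$ by $ng_k$ in the average of $\hat\Psi_i-\bar\Psi$ costs $\tilde O(n^{-4/7})$.

Insert this and $\tilde\theta_k=f_k+\theta+e_k$ into (3.1). The terms $\hat Ae_k$ cancel, and the constants vanish because $\sum_kw_k=0$. This leaves

$$T=\hat AI(f)+U-\sum_{0<|j|\le N}\ \sum_{k=0}^me_kX_{jk}+\tilde O(n^{-3/7}),$$

where $X_{jk}=n^{-1}\sum_iw(\xi_i)\Psi_{ij}1\{\xi_{i+j}\in B_k\}$.

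By (A.1), $|EX_{jk}|\le N^Cg_k$. By (A.1) and Lemma A.1, $X_{jk}-EX_{jk}=\tilde O(\sqrt{g_k/(nb)})$. Since $\sum_k\sqrt{g_k}\le\sqrt{m+1}$,

$$\sum_ke_k(X_{jk}-EX_{jk})=\tilde O(n^{-2/7+3/14-2/5})=\tilde O(n^{-3/7}).$$

Finally, Lemma A.2 gives

$$\sum_ke_kEX_{jk}=\frac1{nA_1}\sum_i\chi_j(\xi_i)\arctan z_i+\tilde O(n^{-3/7}).$$

Here $\chi_j$ equals $EX_{jk}/g_k$ on $B_k$, so it is nonrandom and bounded by $N^C$. The first term on the right is centred, because $\sum_i\arctan z_i=0$. It is therefore $\tilde O(n^{-1/2})$ by Lemma A.1. □

**Lemma A.4.** *For large $n$, uniformly over triples and $x\in[0,1/5]$, the inequality*

$$|T-\hat AI(f)|\le\Theta(x)-|\hat A|Lb^2\|\Lambda\|_1 \tag{A.4}$$

*fails with probability at most $n^{-x}(\log n)^{-3}$.*

**Proof.** Put $\sigma^2=V\nu/n\le N^Cb^4/\log n$, $y_0=(2x\sigma^2\log n)^{1/2}$ and $y=b^2/(8N)$. The square root in (3.2) equals $y_0+\tilde O(b^2n^{-1/7})$. By Lemma A.3, it suffices to bound $P(|U|>y_0+4y)$.

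The summands of $U$ are centred and bounded by $\Gamma=N^C/(nb)$, and $\Gamma/n=o(y)$. By (A.1), $|Ew(\xi_i)w(\xi_j)|\le N^C$ for $i\ne j$. Split the indices into alternating blocks of lengths $\ell^2$ and $\ell$.

The variances of the short blocks sum to at most $N^Cb^4/(\ell\log n)$. By Lemma A.1, the total over these blocks exceeds $y+\Gamma/n$ in absolute value with probability $O(n^{-c})$ for every $c$.

The variances of the long blocks sum to at most $\sigma^2+N^C\ell^2/n$. Apply Lemma A.1 at the level $y_0+y$. The denominator in the exponent is at most $2\sigma^2+d$, where $d=n^{-1}(\log n)^C$. Since $d\log n=o(y^2)$,

$$\frac{(y_0+y)^2}{2\sigma^2+d}\ge x\log n+\frac{y^2}{2(2\sigma^2+d)}\ge x\log n+\frac{\log n}{N^C}.$$

The claim follows, since $\log n/N^C$ is of larger order than $\log\log n$. □

**Lemma A.5.** *Let $j\in\{0,1\}$ and $a,\lambda>0$.*

*(1) We have $0<D_j(a,\lambda)<\infty$ and*

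$$D_j(a,\lambda)^{1/2}=\sup_{0\ne\Lambda\in C_c^\infty}\frac{a|\Lambda^{(j)}(0)|-\lambda\|\Lambda\|_1}{\|\Lambda''\|_2}.$$

*The supremum may be restricted to listed kernels that are even for $j=0$ and odd for $j=1$.*

*(2) The infimum defining $D_j(a,\lambda)$ is unchanged if $u$ is also required to be bounded and compactly supported, with $\int u=0$ and $\|\phi\|_\infty<\lambda$.*

**Proof.** (1) The functions $-\frac12(\frac12-|x|)_+^2$ and $\frac12\operatorname{sign}(x)(1-|x|)_+^2$ show that $D_0$ and $D_1$ are finite. Let $d$ be the supremum. Narrow bumps show that $d>0$. Testing $u''=a\delta_0^{(j)}+\phi$ against $\Lambda$ gives $d\le\|u\|_2$.

Conversely, the linear functional $(\Lambda'',\Lambda)\mapsto a(-1)^j\Lambda^{(j)}(0)$ is dominated by $d\|\Lambda''\|_2+\lambda\|\Lambda\|_1$. Extend it to $L^2\oplus L^1$ by the Hahn–Banach theorem. The extension is represented by a pair $(u,-\phi)$ with $\|u\|_2\le d$ and $\|\phi\|_\infty\le\lambda$, and this $u$ is admissible.

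Taking the even part ($j=0$) or the odd part ($j=1$) of $\Lambda$ preserves $\Lambda^{(j)}(0)$ and increases neither norm. Approximation by listed kernels completes the proof.

(2) By (2.3), we may start from a nearly optimal $u$ with $\|\phi\|_\infty<\lambda$. Off the origin, $u$ and $u'$ are bounded, because $u\in L^2$ and $u''$ is bounded there. Multiply $u$ by a cutoff $\chi(x/R)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ near $0$. This does not increase $\|u\|_2$, and it increases $\|\phi\|_\infty$ by at most $O(1/R)$.

Then subtract the multiple of $\chi(x/R')$ that makes the integral zero. This changes $\|u\|_2$ by $O(R'^{-1/2})$ and $\phi$ by $O(R'^{-3})$. Take $R$ large, and then $R'$ large. □

In the next two lemmas we assume (A2)–(A5) and do not condition on the noise. Let $I_1,\dots,I_M$ be disjoint subintervals of $[0,1]$ of length $O(b)$. Let $u_k$ vanish off $I_k$ and satisfy, uniformly in $k$ and for some $r>0$,

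$$|u_k|\le Cb^2,\qquad\int u_kg=0,\qquad\tfrac12Jn\int u_k^2g=(r+o(1))\log n. \tag{A.5}$$

Put $v^k=(u_k(\xi_i))_{i\le n}$, and let $p_n>0$ be the density of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. Let $P_0$ and $Q_{k,\lambda}$ be the laws of $(\xi,Y)$ when $Y=\varepsilon$ and when $Y=\varepsilon+\lambda v^k$, respectively. Let $\mathcal H$ be generated by $Y$ and all the indicators $1\{\xi_i\in I_k\}$.

**Lemma A.6.** *We have $J<\infty$. For each fixed real $\lambda$, uniformly in $k$:*

*(1) the Kullback–Leibler divergence of $Q_{k,\lambda}$ from $P_0$, restricted to $\mathcal H$, tends to zero;*

*(2) $\log\{p_n(\varepsilon)/p_n(\varepsilon+\lambda v^k)\}=(\lambda^2r+o_P(1))\log n$.*

**Proof.** Since $\varphi$ is Lipschitz, $p(z-a)/p(z)=\exp\{a\varphi(z)+O(a^2)\}$. Integrating against $p$ shows that $Ee^{a\varphi(Z_1)}<\infty$ for all $a$. For $|a|\le1$,

$$p(z-a)/p(z)=1+a\varphi(z)+O(a^2e^{2|\varphi(z)|}). \tag{A.6}$$

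Integration by parts in $Z_0$ gives $J\le E\varphi(Z_0)^2<\infty$. Next put $s_i=E\{\varphi(Z_i)\mid\varepsilon_1,\dots,\varepsilon_n\}$. For $\psi\in\mathcal S$ depending on these $n$ coordinates, $E\partial_i\psi(\varepsilon)=E\psi(\varepsilon)s_i$. By stationarity, (2.2) and density in $L^2$, it follows that $Es_i^2\le J$.

By rescaling $u_k$, it is enough to treat $\lambda=1$. Write $v=v^k$.

(1) Given the indicators, the $v_i$ with $\xi_i\in I_k$ are independent, centred and $O(b^2)$, and the other $v_i$ vanish. By (A.6), the law of each such $Z_i+v_i$ has $\chi^2$ divergence $O(b^8)$ from $p$. Adding $\zeta$ cannot increase the divergence. The total is therefore $O(nb^9)=o(1)$.

(2) Let $G=dQ_{k,1}/dP_0$. Under $Q_{k,1}$, $\log G$ is the variable in the statement. We bound its mean from above, and then bound the variable from below in probability.

Write $\mathcal I$ for mutual information and $\mathbf e_i$ for the $i$th unit vector. The mean of $\log G$ is $\mathcal I(v;Y)$ plus the divergence between the two marginal laws of $Y$. The latter is $o(1)$ by (1). The $v_i$ are independent, so the chain rule gives

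$$\mathcal I(v;Y)\le\sum_i\mathcal I\big(v_i;\,Y,(v_j)_{j\ne i}\big)=\sum_i\mathcal I(v_i;\,\varepsilon+v_i\mathbf e_i).$$

The $i$th term is at most the average, over $a$ distributed as $v_i$, of the divergence of $\varepsilon+a\mathbf e_i$ from $\varepsilon$. The corresponding likelihood ratio is $E\{p(Z_i-a)/p(Z_i)\mid\varepsilon\}$. By (A.6), it equals $1+as_i$ plus a term of order $a^2$ in $L^3$.

Since $x\log x-x+1\le\frac12(x-1)^2+|x-1|^3$ for $x\ge0$, this divergence is at most $\frac12Ja^2+C|a|^3$. As $nE|v_1|^3=O(nb^7)=o(1)$, we obtain

$$E\log G\le(r+o(1))\log n. \tag{A.7}$$

For the lower bound, fix $\psi\in\mathcal S$. Let $\psi_{[i]}(Y)=\psi((Y_{i+j})_j)$, with missing coordinates set to zero. Put $\Phi(x)=Ee^{xv_1}$ and

$$\tilde G=\prod_i\frac{\exp\{v_i\psi_{[i]}(Y)\}}{\Phi(\psi_{[i]}(Y))}.$$

Under $P_0$, $v$ is independent of $Y$, so $E_0\tilde G=1$. Hence $\tilde G/G$ has mean one under $Q_{k,1}$, and $\log G\ge\log\tilde G-O_P(1)$.

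For bounded $x$, $\log\Phi(x)=\frac12x^2Ev_1^2+O(b^7)$. Expand $\psi_{[i]}(\varepsilon+v)$ about $\varepsilon$. The terms of $\sum_iv_i\psi_{[i]}(Y)$ are as follows.

- The sum $\sum_iv_i\psi_{[i]}(\varepsilon)$ is $O_P(\sqrt{\log n})$.
- The terms containing $v_iv_{i+j}$ with $j\ne0$, and the Taylor remainders, have total absolute mean $O(nb^6)=o(1)$.
- In the terms containing $v_i^2$, replacing $v_i^2$ by its mean costs $O_P(\sqrt{nb^9})$.

Replacing $Y$ by $\varepsilon$ inside $\Phi$ costs $O(nb^7)$. The ergodic theorem now gives

$$\log\tilde G=\tfrac12nEv_1^2\,\{2E\partial_0\psi(\varepsilon)-E\psi(\varepsilon)^2\}+o_P(\log n).$$

Choosing $\psi$ nearly optimal in (2.2) shows that $\log G\ge(r-o_P(1))\log n$.

Finally, $Q_{k,1}(\log G<-x)\le e^{-x}$, so the negative part of $\log G$ has mean at most one. Together with (A.7), the lower bound therefore forces $\log G/\log n\to r$ in probability. □

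**Lemma A.7.** *Let $M=n^{\mu+o(1)}$ with $\mu>0$. Let $f_0$ be known, and for $\omega\in\{0,1\}^M$ let $P_\omega$ be the law of the data when $f=f_0+\sum_k\omega_ku_k$.*

*(1) If $r<\mu$, the total variation distance between $P_0$ and $M^{-1}\sum_kP_{\mathbf e_k}$ tends to zero.*

*(2) If $0<\kappa\le\mu$ and $\mu<r<(\sqrt\mu+\sqrt\kappa)^2$, then every estimator $\omega^*$ satisfies*

$$\min_{\omega:\ \sum_k\omega_k\le n^\kappa}P_\omega(\omega^*=\omega)\to0 .$$

**Proof.** Subtract $f_0(\xi_i)$ from the responses, and put $G_k=dQ_{k,1}/dP_0=p_n(Y-v^k)/p_n(Y)$. We use two facts.

First, under $P_0$ the vectors $v^1,\dots,v^M$ are conditionally independent given $\mathcal H$. Second, if $Q_{k,\lambda}(E_k)\to1$ uniformly in $k$, then

$$E_0\Big(1_{E_k}\frac{dQ_{k,\lambda}}{dP_0}\,\Big|\,\mathcal H\Big)\to1\quad\text{in }L^1(P_0),\text{ uniformly in }k. \tag{A.8}$$

Indeed, without the indicator this follows from Lemma A.6(1) and Pinsker's inequality. The indicator changes the left side by $Q_{k,\lambda}(E_k^c)$ in $L^1$.

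(1) Take $r<r'<\mu$ and $E_k=\{G_k\le n^{r'}\}$. By Lemma A.6(2), $Q_{k,1}(E_k)\to1$. So $M^{-1}\sum_kG_k$ and $M^{-1}\sum_kG_k1_{E_k}$ differ by $o(1)$ in $L^1(P_0)$. The conditional mean of the second average tends to one in $L^1$ by (A.8). Its expected conditional variance is at most $n^{r'}/M\to0$. Hence $M^{-1}\sum_kG_k\to1$ in $L^1(P_0)$.

(2) Choose $\kappa'$ with $(\sqrt r-\sqrt\mu)^2<\kappa'<\kappa$. Then choose $\lambda$ slightly below $\sqrt{\mu/r}$, and $c>0$ small, so that

$$\lambda^2r+c<\mu,\qquad(2\lambda-1)r>\mu-\kappa'+2c .$$

Under $Q_{k,\lambda}$ we have $G_k=p_n(\varepsilon+(\lambda-1)v^k)/p_n(\varepsilon+\lambda v^k)$. Two applications of Lemma A.6(2) give $\log G_k=((2\lambda-1)r+o_P(1))\log n$. Hence the event

$$E_k=\{G_k\ge n^{\mu-\kappa'+c},\ \ dQ_{k,\lambda}/dP_0\le n^{\lambda^2r+c}\}$$

has $Q_{k,\lambda}$-probability tending to one. By (A.8),

$$\sum_kP_0(E_k\mid\mathcal H)\ge(1-o_P(1))\,Mn^{-\lambda^2r-c}\to\infty .$$

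By conditional independence, $P_0(\max_kG_k\ge n^{\mu-\kappa'+c})\to1$.

Now let the $\omega_k$ be independent Bernoulli variables with mean $\pi=n^{\kappa'-\mu}$. Then $\sum_k\omega_k\le n^\kappa$ with probability tending to one. If $\omega_k=0$, the posterior odds of $\omega+\mathbf e_k$ against the true $\omega$ are at least $\pi\,p_n(\varepsilon-v^k)/p_n(\varepsilon)$.

These likelihood ratios are independent of $\omega$ and have the joint $P_0$-law of the $G_k$. With probability tending to one, the largest of them is at least $n^c/\pi$ and has $\omega_k=0$. The true $\omega$ then has posterior probability at most $n^{-c}$. So the Bayes probability of $\omega^*=\omega$ is at most $n^{-c}+o(1)$, which proves the claim. □

**Proof of Theorem 3.1.** Put $\kappa_n=\log\max(q,1)/\log n\le1/5$. Let $\mathcal E$ be the event that (A.4) holds

- with $x=1/5$ for all triples, and
- with $x=\kappa_n$ for all triples whose centre is within $3Nb$ of a kink.

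The two families have at most $n^{1/5}N^2\log n$ and $7qN^3\log n$ members. So $P(\mathcal E)\to1$ by Lemma A.4.

On $\mathcal E$, (A.3) shows that no centre farther than $Nb$ from all kinks is flagged. Since $\Delta/(Nb)\to\infty$, it also shows that, whenever $|\tau-t_l|\le3Nb$,

$$\Big|T-\hat Abh_l\Lambda\Big(\frac{t_l-\tau}b\Big)\Big|\le\Theta(\kappa_n). \tag{A.9}$$

Consider the centre $\tau$ nearest to $t_l$, and put $y_l=(t_l-\tau)/b$, so that $|y_l|\le1/\log n$. By (A.9), this centre is flagged if, for some $\psi$ and $\Lambda$,

$$\frac{|h_l|}b|\Lambda(y_l)|>\frac{\Theta(1/5)+\Theta(\kappa_n)}{|\hat A|b^2}. \tag{A.10}$$

If this holds for all $l$, each kink produces exactly one group. Then $\hat q=q$ and $\max_l|\tilde t_l-t_l|\le Nb$.

By the Cauchy–Schwarz inequality, $\nu\le\|\Lambda''\|_2^2/(bg_\tau)$, where $g_\tau$ is the infimum of $g$ over the bins that meet the support of the scaled kernel. Fix $\psi$ and $\Lambda$, with $|A|$ bounded away from zero. Lemma A.3 and (A.2) give, with probability tending to one and uniformly in $\tau$ and $x\le1/5$,

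$$\frac{\Theta(x)}{|\hat A|b^2}\le L\|\Lambda\|_1+\Big(\frac{2xV}{A^2g_\tau}\Big)^{1/2}\|\Lambda''\|_2+o(1). \tag{A.11}$$

For $\psi_1$ and $\Lambda_1$ we have $A=A_1$, and the right side is $O(L)$. Hence (A.10) holds for all $l$, and $P(\hat q=q)\to1$.

Next let $K$ be one of $\Lambda_1'',K_0,K_1$, each of which has integral zero. Define $w$ as before, with $K$ and $\beta$ in place of $\Lambda''$ and $b$. By Lemma A.2, for nonrandom $\tau$,

$$\tilde T(K,\tau)=\int K(x)f(\tau+\beta x)\,dx+\frac1{nA_1}\sum_iw(\xi_i)\arctan z_i+\tilde O(n^{-3/7}).$$

By (A.1) and the mixing inequality, $|\operatorname{Cov}(w(\xi_i),w(\xi_{i+j}))|\le C\min(1,\beta^{-2}\alpha_j)$ for $j\ge1$. The middle term is centred, so its mean square is at most $C(\beta^{-1}+\log n)/n=O(\beta^4)$.

There are $O(Nb/\beta)$ multiples of $\beta$ within $3Nb$ of $t_l$. By Chebyshev's inequality, the largest middle term among them is $O_P(\beta^2\sqrt{Nb/\beta})=o_P(\beta b)$. Using (A.3) with $\beta$ and $L_0$, we get, uniformly over these points,

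$$\tilde T(\Lambda_1'',\tau)=\beta h_l\{\Lambda_1((t_l-\tau)/\beta)+o_P(1)\}.$$

Therefore $|\tau_l-t_l|<\beta$ with probability tending to one. This leaves at most two nonrandom values for $\tau_l$.

Within $3\beta$ of $t_l$, $f$ equals a linear function plus $h_l(x-t_l)_+$, up to $O(\beta^2)$. On $[1,2]$, the moments of orders zero and one are $(1,0)$ for $K_0$ and $(0,1)$ for $K_1$. Hence

$$\tilde T(K_0,\tau_l)=h_l(\tau_l-t_l)+O_P(\beta^2),\qquad\tilde T(K_1,\tau_l)=\beta h_l+O_P(\beta^2).$$

Since $|h_l|/\beta\to\infty$, substitution in (3.3) gives both rates. □

**Proof of Theorem 3.2.** We keep the notation of the previous proof and condition on a typical noise path.

By the ergodic theorem, $\theta$ converges to the zero $\theta_\infty$ of $x\mapsto E\arctan(\varepsilon_0-x)$. For each listed score, $A$ and $V$ converge to $A_\infty=E\partial_0\psi(\varepsilon-\theta_\infty)$ and $V_\infty=\operatorname{Var}\psi(\varepsilon-\theta_\infty)$.

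The class $\mathcal S$ is translation invariant. Each of its members is, together with its gradient, a bounded pointwise limit of listed scores. To see this, cut off, extend periodically, take Fejér means and round the coefficients.

So for every $0<J'<J$, some listed score has $2A_\infty-V_\infty>J'$. For this score $A_\infty>0$ and $A_\infty^2\ge V_\infty(2A_\infty-V_\infty)\ge J'V_\infty$. In (A.11) we may therefore replace $V/(A^2g_\tau)$ by $1/(J'g(\tau))$.

(1) Fix $x\in[0,1]$, and put $a=(1+\gamma)H_n(x)/b$, which does not depend on $n$. By (2.3),

$$D_0(a,2L)=(1+\gamma)^5\,\frac{(\sqrt{2/5}+\sqrt{2\kappa})^2}{Jg(x)} .$$

By Lemma A.5, some listed kernel satisfies

$$a|\Lambda(0)|>2L\|\Lambda\|_1+\frac{\sqrt{2/5}+\sqrt{2\kappa}}{\sqrt{Jg(x)}}\,\|\Lambda''\|_2 .$$

This strict inequality persists for nearby $x$ and for $J'$ close to $J$. By compactness, one score and finitely many kernels serve all $x\in[0,1]$ with a uniform margin. They are among the first $N$ entries for large $n$. Now (A.11) gives (A.10) for all $l$, which proves (1).

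(2) By (1) and (A.9), with probability tending to one, $\hat q=q$ and $(h_l,t_l)\in\mathcal C_l$ for all $l$. All bounds below are uniform in $l$ and over $\mathcal C_l$.

Let $\tau$ be the centre nearest to $t_l$. For $(h,t)\in\mathcal C_l$, write $a=h/b$ and $y=(t-\tau)/b$. Also write $a_l=h_l/b$, so that $|a_l|\to\infty$. By (3.4), any two points of $\mathcal C_l$ satisfy

$$|a\Lambda(y)-a'\Lambda(y')|\le2\Theta(\kappa_n)/(|\hat A|b^2). \tag{A.12}$$

Compare $(a,y)$ with $(a_l,y_l)$, using $\psi_1$ and the kernels $\Lambda_1$ and $\Lambda_2$. This gives

$$a\Lambda_1(y)=a_l+O(1),\qquad ay\Lambda_1(y)=a_ly_l+O(1).$$

The first relation forces $|y|\le1$. The two together then give $a_l(y-y_l)=O(1)$. Hence $y=o(1)$, $\Lambda_1(y)=1$ and $a-a_l=O(1)$. For any fixed kernel, it follows that

$$a\Lambda(y)-a_l\Lambda(y_l)=(a-a_l)\Lambda(0)+a_l(y-y_l)\Lambda'(0)+o(1).$$

Combining this with (A.11) and (A.12), any two points of $\mathcal C_l$ satisfy

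$$|(a-a')\Lambda(0)+a_l(y-y')\Lambda'(0)|\le2\Big\{L\|\Lambda\|_1+\Big(\frac{2\kappa}{J'g(t_l)}\Big)^{1/2}\|\Lambda''\|_2\Big\}+o(1). \tag{A.13}$$

Put $c_0=(1+\gamma)S_n(t_l)/b$ and $c_1=(1+\gamma)R_n(t_l)/b^2$. By (2.3), $D_j(c_j,L)$ exceeds $2\kappa/(Jg(t_l))$ by a fixed factor greater than one. Take $J'$ close to $J$.

Lemma A.5 then provides an even kernel for which the braces in (A.13) are less than $c_0|\Lambda(0)|$. It also provides an odd kernel for which they are less than $c_1|\Lambda'(0)|$. As in (1), finitely many kernels serve all $l$ with a uniform margin.

Thus the two projections of $\mathcal C_l$ have diameters at most $2c_0b$ and $2c_1b^2/|h_l|$. They contain $h_l$ and $t_l$, so their midpoints satisfy the stated bounds. □

**Proof of Theorem 3.3.** Fix $x_0\in(0,1)$, and put $x_k=x_0+2k\Delta$ for $1\le k\le M$, where $M\le n^{1/5}/\log^2n$. Then $x_k\to x_0$ uniformly. Fix $c\in(1-\gamma,1)$ close to one.

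Given $j$, $a$ and $\lambda$, take a nearly optimal $u$ from Lemma A.5(2), and put

$$u_k(x)=b^2(u-c_k\Lambda_1)\Big(\frac{x-x_k}b\Big),$$

with $c_k$ chosen so that $\int u_kg=0$. Since $\int u=0$ and $g$ is continuous, $c_k\to0$ uniformly. So for large $n$, the regular part $\phi_k$ of $u_k''$ is bounded by $\lambda$. Also, (A.5) holds with $r=\frac12Jg(x_0)\|u\|_2^2$, which can be made arbitrarily close to $\frac12Jg(x_0)D_j(a,\lambda)$. All functions below are set to zero outside $[0,1]$.

(1) and (2). Take $M=\lfloor n^{1/5}/\log^2n\rfloor$, $j=0$, $\lambda=2L$ and $a=cH_n(x_0)/b$. Then $r$ is close to $c^5(\sqrt{1/5}+\sqrt\kappa)^2$.

Define $f_0$ by $f_0(0)=f_0'(0)=0$ and $f_0''=-\frac12\sum_k\phi_k$. The regular part of the second derivative of $f_0+\sum_k\omega_ku_k$ is $\sum_k(\omega_k-\frac12)\phi_k$, which is bounded by $L$. The kinks of this function are the $x_k$ with $\omega_k=1$, and each has height $cH_n(x_0)$. So the function belongs to $\mathcal F_n^-$ for large $n$ whenever $\sum_k\omega_k\le n^\kappa$.

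If $\kappa=0$, then $r<1/5$, and Lemma A.7(1) proves (1). If $\kappa>0$, then $1/5<r<(\sqrt{1/5}+\sqrt\kappa)^2$. The event in (2) allows $\omega$ to be recovered, so Lemma A.7(2) proves (2).

(3) Take $M=\lfloor n^\kappa\rfloor$ and $\lambda=L$. We use families $f_*+\sum_k(2\omega_k-1)u_k$, where $f_*$ is piecewise linear with $f_*(0)=f_*'(0)=0$. Lemma A.7(2) will be applied to the perturbations $2u_k$, with $\mu=\kappa$.

For the heights, take $j=0$, $a=cS_n(x_0)/b$ and $f_*''=\sum_k(-1)^k\delta_{x_k}$. The two possible heights at $x_k$ are $(-1)^k\pm cS_n(x_0)$. The value of $r$ for $2u_k$ is close to $4\kappa c^5$.

For the locations, take $j=1$ and $a=cR_n(x_0)/b^2$. Before forming $u_k$, convolve $u$ with the uniform density on $[-ab,ab]$. This preserves its integral and the bound on $\phi$, and changes $\|u\|_2$ by $o(1)$. The singular part of $u_k''$ becomes $\frac12(\delta_{x_k-ab^2}-\delta_{x_k+ab^2})$. Take

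$$f_*''=\tfrac12\sum_k(-1)^k(\delta_{x_k-ab^2}+\delta_{x_k+ab^2}).$$

Each member of the family then has exactly one kink near $x_k$. Its height is $(-1)^k$, and it lies at one of the points $x_k\pm cR_n(x_0)$, according to the value of $\omega_k$. The value of $r$ for $2u_k$ is close to $4\kappa c^{5/2}$.

In both cases the family lies in the stated class for large $n$, and $\kappa<r<4\kappa$. Since $c>1-\gamma$, estimators with the stated accuracy would recover $\omega$. Lemma A.7(2) completes the proof. □
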